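\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=2.2cm]{geometry}
\usepackage{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ai}{Ai}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\e}{\mathrm{e}}
\def\X{\mathsf{X}}\def\A{\mathsf{A}}\def\B{\mathsf{B}}\def\R{\mathsf{R}}
\def\eps{\varepsilon}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}
\newtheorem*{fact}{Fact}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title[The Price of Pairwise Independence]{The Price of Pairwise Independence in\\ Classical Communication over Quantum Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pairwise independence is the standard inexpensive substitute for a fully random codebook. It is also all that Cheng's one-shot achievability bound for quantum channels requires. That bound is one bit weaker than the classical dependence testing bound, and Cheng asked whether pairwise independence can reduce the $M$ entangled states that position-based coding spends on $M$ messages. In this work, we determine how far pairwise independence can go in both respects.

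(i) For pairwise independent codebooks with $M\geq3$ words, the coefficient $M-1$ in Cheng's bound cannot be lowered below $M-2+1/M$, whatever the decoder. In the classical case $(M-1)/2$ suffices.
(ii) The missing bit is lost, asymptotically in full, by every one-dimensional affine code on an explicit family of pure-state channels.
(iii) For a fixed pure state with entanglement variance $V>0$, we construct $M$ exactly pairwise independent copies, in the sense used by Cheng's proof, from a shared state of logarithmic Schmidt number $(2\pi+o(1))\sqrt{MV}$. The constant $2\pi$ is optimal. We also find the optimal constant for the entanglement of formation.
(iv) If independence may fail by a factor $1+\delta$, the optimal cost that serves all $M$ is of order $\delta^{-1/2}$, again with sharp constants.

All converses concern pairwise independent schemes, and not the best code for a channel.
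\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

Random coding is the main tool for proving that classical information can be sent reliably through a noisy quantum channel. Since the work of Hayashi and Nagaoka \cite{HN03}, one-shot analyses have reduced the decoding of $M$ messages to a binary hypothesis test. A particularly clean reduction is due to Cheng \cite[Theorem~1]{Che23}. For a classical-quantum (c-q) channel $x\mapsto\rho^x_{\B}$ and an input distribution $p_{\X}$, the expected error probability of a random code satisfies
\begin{align}\label{eq:cheng}
\eps\leq\Tr\left[\rho_{\X\B}\wedge(M-1)\rho_{\X}\otimes\rho_{\B}\right],
\end{align}
where $\rho_{\X\B}:=\sum_xp_{\X}(x)|x\rangle\langle x|\otimes\rho^x_{\B}$ and $A\wedge B:=\frac12(A+B-|A-B|)$. The same bound holds for entanglement-assisted communication \cite[Theorem~2]{Che23}. There, the codebook is replaced by the $M$ shared copies of a state $\theta_{\R\A}$ used in position-based coding \cite{AJW19}.

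Both proofs use only \emph{pairwise} independence, and this raises two questions. The first concerns the coefficient. For commuting outputs, the dependence testing bound of Polyanskiy, Poor, and Verd\'u \cite[Theorem~17]{PPV10} gives Eq.~\eqref{eq:cheng} with $(M-1)/2$ in place of $M-1$, also from pairwise independence alone. This one-bit gap is noted in \cite[Remark~1]{Che23}. Could a better decoder or a better trace inequality close it?

The second concerns the resource. Classically, $M$ pairwise independent codewords come from a seed of $O(\log M)$ bits. Cheng \cite[Remark~7]{Che23} suggested that a noncommutative counterpart might reduce the entanglement of position-based coding, and left its construction open. How much can be saved?

In this paper, we answer both questions.
\begin{enumerate}[(I)]
\item For pairwise independent codebooks, the coefficient in Eq.~\eqref{eq:cheng} is optimal to within less than one message (Theorem~\ref{theo:simplex}). Hence, the dependence testing bound does not extend to c-q channels under its classical hypothesis.
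\item The failure occurs for the textbook ensemble $x(m)=a+mb$ over a finite field, for every realization, and at error probabilities bounded away from zero (Theorem~\ref{theo:affine}). Eight messages and a ten-dimensional output already suffice.
\item For a fixed pure $\theta_{\R\A}$ whose nonzero Schmidt coefficients are not all equal, pairwise independence gives exactly a quadratic saving in entanglement (Theorem~\ref{theo:cost}). At rate $R$ and blocklength $n$, the cost is $\e^{nR/2+o(n)}$ ebits instead of $\e^{nR+o(n)}$.
\item If a factor $1+\delta$ in the error bound is tolerated, with $\theta_{\R\A}$ and $\delta>0$ fixed, then $O(n^{3/2})$ ebits and shared randomness suffice at every rate (Proposition~\ref{prop:iid}).
\end{enumerate}
Table~\ref{table} summarizes these results.

Let us explain the intuition. On a single output symbol, a classical collision involves a whole number of codewords. Quantum states can instead form a tight frame whose redundancy is only slightly above one. Such a frame has small overlaps but a large error, and pairwise statistics cannot rule it out. As for the entanglement, each copy of $\theta_{\R\A}$ extracted from a shared pure state carries its own surprisal. This observable has variance $V$, and it has covariance $V$ with the surprisal of the whole state. If $M$ such observables are uncorrelated, Bessel's inequality forces the latter to have variance at least $MV$, which takes $\Omega(\sqrt{MV})$ qubits. The sharp constant appears when the variance is replaced by an inverse Fisher information.

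\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Quantity & Ref.~\cite{Che23} & This work\\
\midrule
Optimal coefficient, pairwise independent codebooks & $\leq M-1$ & $\geq M-2+1/M$\\
Log-Schmidt number, exact pairwise independence & $\leq M\log d$ & $\sim2\pi\sqrt{MV}$\\
Log-Schmidt number, factor $1+\delta$, all $M$ & --- & $\sim2\pi\Delta/\sqrt\delta$\\
\bottomrule
\end{tabular}
\medskip
\caption{In the last two rows, $\theta_{\R\A}$ is a fixed pure state of Schmidt rank $d$ with $V>0$. The notation is given in Section~\ref{sec:EA}.}
\label{table}
\end{table}

Section~\ref{sec:pairwise} defines pairwise independence and collects its properties. Section~\ref{sec:cq} treats c-q channel coding. Section~\ref{sec:EA} treats the entanglement cost and compares our results with earlier work. Section~\ref{sec:conclusions} lists open problems, and two technical proofs are placed in the appendices.

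\section{Pairwise Independence and Its Properties}\label{sec:pairwise}

All alphabets and dimensions are finite, and logarithms are natural. A random codebook $\mathcal C=\{x(1),\ldots,x(M)\}$ is \emph{pairwise independent} if $(x(m),x(\bar m))\sim p_{\X}\otimes p_{\X}$ for all $m\neq\bar m$. We write $\eps^\star(\mathcal C)$ for the average error probability of the best decoder for $\mathcal C$.

\begin{defn}[Optimal coefficient]
Let $\gamma_M$ be the infimum of all $\gamma\geq0$ such that
\begin{align}\label{eq:gamma}
\E\,\eps^\star(\mathcal C)\leq\Tr\left[\rho_{\X\B}\wedge\gamma\,\rho_{\X}\otimes\rho_{\B}\right]
\end{align}
for every c-q channel, every $p_{\X}$, and every pairwise independent codebook of size $M$.
\end{defn}

In the assisted setting, \cite[Remark~7]{Che23} asks for a state on $\R^M\A^M$ whose marginal on any two pairs is $\theta_{\R\A}^{\otimes2}$. If $\theta_{\R\A}$ is pure, the only such state is $\theta_{\R\A}^{\otimes M}$. However, the proof never needs the copies to sit in different tensor factors. The next definition keeps exactly what it does need. It contains the original proposal as the case of partial traces.

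\begin{defn}[Pairwise independent family]\label{defn:family}
Let $M\geq2$ and $\delta\geq0$. An \emph{$(M,\delta)$-family} for $\theta_{\R\A}$ consists of a shared state $\Psi_{\R'\A'}$ and channels $\mathcal D^m_{\R'\to\R}$ at Bob and $\mathcal E^m_{\A'\to\A}$ at Alice, $m=1,\ldots,M$. The states $\omega^{m,\bar m}:=(\mathcal D^m\otimes\mathcal E^{\bar m})(\Psi)$ must satisfy
\begin{align*}
\omega^{m,m}=\theta_{\R\A},\qquad\omega^{m,\bar m}\leq(1+\delta)\,\theta_{\R}\otimes\theta_{\A}\quad(m\neq\bar m).
\end{align*}
\end{defn}
For $\delta=0$, the second condition is an equality. The state $\Psi$ may be mixed, so it may include a shared random seed.

\begin{fact}[Properties of pairwise independence]\leavevmode
\begin{enumerate}[(i)]
\item\label{f:cheng} (Quantum coefficient \cite{Che23}.) It holds that $\gamma_M\leq M-1$.
\item\label{f:DT} (Classical coefficient \cite{PPV10}.) If the outputs commute, Eq.~\eqref{eq:gamma} holds with $\gamma=(M-1)/2$.
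\item\label{f:code} (Coding.) For any channel $\mathcal N_{\A\to\B}$, an $(M,\delta)$-family gives a code assisted by $\Psi$ with
\[
\eps\leq(1+\delta)\Tr\left[\rho_{\R\B}\wedge(M-1)\rho_{\R}\otimes\rho_{\B}\right],\qquad\rho_{\R\B}:=\mathcal N(\theta_{\R\A}).
\]
\item\label{f:flat} (Flat spectrum.) A maximally entangled state has an $(M,0)$-family that uses one copy of it and a seed.
\item\label{f:seed} (Seed length.) If $\R$ and $\A$ have dimension $d$, a shared seed can be restricted to $M^2d^4+1$ values.
\end{enumerate}
\end{fact}

\begin{proof}
We recall from \cite[Sections~2 and~3]{Che23} that
\begin{align}\label{eq:test}
\Tr[A\wedge B]=\min_{0\leq T\leq\mathbf 1}\ \Tr[A(\mathbf 1-T)]+\Tr[BT].
\end{align}
This quantity is concave, increases with $A$ and $B$, and does not decrease under channels. Moreover, the pretty-good measurement for states $\rho^1,\ldots,\rho^M$ errs on $\rho^m$ with probability at most $\Tr[\rho^m\wedge\sum_{\bar m\neq m}\rho^{\bar m}]$. Concavity then gives \ref{f:cheng}.

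For \ref{f:DT}, nonnegative numbers satisfy $\max_ma_m\geq\sum_m(a_m-\frac12\sum_{\bar m\neq m}a_{\bar m})_+$, as at most two terms are positive. Apply this at each output symbol and use concavity again.

For \ref{f:code}, take $\rho^m=\mathcal N\circ\mathcal E^m(\Psi)$ and apply $\mathcal D^m$ to both arguments in the bound for message $m$.

For \ref{f:flat}, let $\mathcal E^m$ apply an independent uniformly random Heisenberg--Weyl unitary, and let $\mathcal D^m$ apply its complex conjugate.

Property \ref{f:seed} is Carath\'eodory's theorem applied to the tuple $(\omega^{m,\bar m})_{m,\bar m}$.
\end{proof}

Purifying $\theta_{\R\A}$ on Bob's side cannot increase the bound in \ref{f:code}. We therefore study pure states.

\section{Main Result I: The Coefficient for Classical-Quantum Channel Coding}\label{sec:cq}

We use one elementary converse. If $M$ states are supported on a projection $P$ of rank $r$, then every measurement satisfies $\sum_m\Tr[\rho^m\Pi^m]\leq\sum_m\Tr[P\Pi^m]=r$. Hence,
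\begin{align}\label{eq:rank}
\eps^\star\geq1-r/M.
\end{align}

\begin{theo}[The coefficient is optimal to within one message]\label{theo:simplex}
For every $M\geq3$,
\[
M-2+\frac1M\leq\gamma_M\leq M-1.
\]
The lower bound holds already for pure-state channels with uniform input.
\end{theo}

\begin{proof}
Let $n\geq M^2$, and let $\X$ consist of the $(M-1)$-element subsets of $\{1,\ldots,n\}$. For $x=\{x_1<\cdots<x_{M-1}\}$, the channel outputs the normalized simplicial boundary
\[
|\psi_x\rangle:=\frac1{\sqrt{M-1}}\sum_{i=1}^{M-1}(-1)^i\,|x\setminus\{x_i\}\rangle.
\]
For $x\neq y$, the overlap $|\langle\psi_x|\psi_y\rangle|$ is $1/(M-1)$ if $|x\cap y|=M-2$, and zero otherwise.

Let $w_j$ be the probability that two independent uniform inputs share exactly $j$ points. To draw the codebook, first draw $j$ according to $w$. If $j=M-2$, take the $M$ facets of an $M$-element set. Otherwise, take $M$ inputs that share $j$ points and are disjoint elsewhere. Then apply a uniformly random permutation of $\{1,\ldots,n\}$. Any two codewords share exactly $j$ points, and the permutations act transitively on such ordered pairs. Thus, the codebook is pairwise independent with uniform marginals.

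The boundary of a boundary vanishes, so for $j=M-2$ the $M$ output vectors are linearly dependent. By Eq.~\eqref{eq:rank}, $\E\,\eps^\star(\mathcal C)\geq w_{M-2}/M$. On the other hand, the test $T=\sum_x|x\rangle\langle x|\otimes|\psi_x\rangle\langle\psi_x|$ in Eq.~\eqref{eq:test} gives
\[
\Tr\left[\rho_{\X\B}\wedge\gamma\,\rho_{\X}\otimes\rho_{\B}\right]\leq\gamma\Tr[\rho_{\B}^2]=\gamma\left(\frac{w_{M-2}}{(M-1)^2}+w_{M-1}\right).
\]
Since $w_{M-2}/w_{M-1}=(M-1)(n-M+1)$, letting $n\to\infty$ shows that $\gamma_M\geq(M-1)^2/M$. The upper bound is Fact~\ref{f:cheng}.
\end{proof}

The codebook above is tailored to the channel, and it is bad only with small probability. Neither feature is essential. Let $k$ and $q$ be powers of two with $2\leq k<q$. On $\F_{q^2}$, consider the norm and its polar form,
\[
N(z):=z^{q+1},\qquad[x,z]:=N(x+z)-N(x)-N(z)=xz^q+x^qz.
\]
Both take values in $\F_q$, and the form is $\F_q$-bilinear, alternating, and nondegenerate. Fix an additive subgroup $\mathcal A\subset\F_q$ of order $k$ and a nontrivial additive character $\chi$ of $\F_q$. The set $\mathcal T:=\{z:N(z)\in\mathcal A\}$ is Denniston's maximal arc \cite{Den69}. Since $N$ is $(q+1)$-to-one on nonzero elements,
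\[
D:=|\mathcal T|=1+(k-1)(q+1)=kq-q+k.
\]
\begin{itemize}
\item \textbf{Channel.} The input $x\in\F_{q^2}$ is mapped to $|\psi_x\rangle:=D^{-1/2}\sum_{z\in\mathcal T}\chi([x,z])\,|z\rangle$.
\item \textbf{Encoding.} Message $m\in\F_q$ is mapped to $x(m)=a+mb$, where $a,b\in\F_{q^2}$ are independent and uniform. This codebook has $M=q$ words and is pairwise independent with uniform marginals.
\item \textbf{Decoding.} Bob knows $(a,b)$ and may use any measurement.
\end{itemize}

\begin{theo}[Affine codes lose the bit]\label{theo:affine}
For this channel with uniform input, every realization of the codebook and every $\gamma\geq0$ satisfy
\[
\eps^\star(\mathcal C)\geq\frac1k-\frac1M,\qquad\Tr\left[\rho_{\X\B}\wedge\gamma\,\rho_{\X}\otimes\rho_{\B}\right]=\min\left\{1,\frac\gamma D\right\}.
\]
Hence, no realization meets the bound with coefficient $\gamma$ unless $\gamma\geq(1-1/k)(M-k)$.
\end{theo}

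\begin{proof}
Orthogonality of characters gives $\rho_{\B}=\mathbf 1/D$, which proves the identity. If $b=0$, the error is $1-1/M$. Let $b\neq0$, and put $\mathcal T_\beta:=\{z\in\mathcal T:[b,z]=\beta\}$ for $\beta\in\F_q$. Then
\[
|\psi_{a+mb}\rangle=\frac1{\sqrt D}\sum_{\beta\in\F_q}\chi(m\beta)\sum_{z\in\mathcal T_\beta}\chi([a,z])\,|z\rangle.
\]
The inner sum does not depend on $m$. So the dimension spanned by the outputs is at most the number of nonempty sets $\mathcal T_\beta$.

We claim that $|\mathcal T_\beta|\in\{0,k\}$. This is Denniston's theorem, whose proof we include. The solutions of $[b,z]=\beta$ form a line $\{z_0+tb:t\in\F_q\}$, on which
\[
N(z_0+tb)=N(z_0)+t\beta+t^2N(b).
\]
For $\beta=0$, this is a bijection of $\F_q$, so $|\mathcal T_0|=k$. For $\beta\neq0$, the map $t\mapsto t\beta+t^2N(b)$ is additive and two-to-one onto a subgroup $\mathcal H$ of index two. The line misses the origin, so the coset $N(z_0)+\mathcal H$ misses $0$ and is the complement of $\mathcal H$. Therefore $|\mathcal T_\beta|=2|\mathcal A\setminus\mathcal H|$, which is $0$ or $k$.

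Exactly $D/k=q+1-q/k$ of the sets are thus nonempty, and Eq.~\eqref{eq:rank} gives $\eps^\star\geq1/k-1/q$. The last assertion follows from $D\geq(k-1)q$.
\end{proof}

For $M=8$ and $k=2$, we have $D=10$. Every code in the ensemble then has error at least $3/8$, while the dependence testing bound would promise $7/20$. For fixed $k$ and large $M$, the error is at least about $1/k$, and the required coefficient is at least about $(1-1/k)M$. For $M=k^2$, the required coefficient is at least $(\sqrt M-1)^2$.

\begin{remark}
By the proof of \cite[Proposition~2]{Che23}, every pairwise independent codebook has expected error at most $\eps$ provided that
\[
\log M\leq D_{\mathrm h}^{\eps-\delta}(\rho_{\X\B}\|\rho_{\X}\otimes\rho_{\B})-\log\tfrac1\delta,\qquad0<\delta<\eps,
\]
where $D_{\mathrm h}$ is the hypothesis testing divergence. No positive constant can be added to the right-hand side. Indeed, our channel has $D_{\mathrm h}^{\eps-\delta}\geq\log D$. Take $M=k^2$ large, $\eps$ just below $1/k-1/M$, and $\delta$ just below $\eps$.
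\end{remark}

\begin{remark}
The loss is caused by the ensemble. On the same channel, draw mutually independent codewords and measure in their Gram--Schmidt basis. The $m$-th message then errs with expected probability at most $(m-1)/D$, and the average is at most $(M-1)/(2D)$. Thus, the two kinds of independence are strictly separated. Any random coding proof of a quantum dependence testing bound must use more than pairs of codewords.
\end{remark}

\section{Main Result II: The Entanglement Cost of Pairwise Independence}\label{sec:EA}

Let $|\theta\rangle=\sum_{i=1}^d\sqrt{p_i}\,|i\rangle_{\R}|i\rangle_{\A}$ with all $p_i>0$. We call the $p_i$ its Schmidt coefficients, and we define
\[
h(i):=-\log p_i+\sum_jp_j\log p_j,\qquad V:=\sum_ip_ih(i)^2,\qquad\Delta:=\max_i|h(i)|.
\]
The entanglement variance $V$ vanishes only for a flat spectrum, which is covered by Fact~\ref{f:flat}. A function of $i$ is also viewed as a diagonal operator on $\R$ or $\A$, equal to zero off the support of $\theta$.

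\begin{defn}[Entanglement cost]
The \emph{Schmidt number} of $\Psi$ is the minimum, over its decompositions into pure states, of the largest Schmidt rank. The \emph{entanglement of formation} $E_{\mathrm F}(\Psi)$ is the minimum of the average entanglement entropy. Among all $(M,\delta)$-families for $\theta$, let $C_0(\theta;M,\delta)$ be the infimum of the logarithmic Schmidt number, and let $C_1(\theta;M,\delta)$ be the infimum of $E_{\mathrm F}(\Psi)$.
\end{defn}

Let $-\alpha=-2.338\ldots$ be the largest zero of the Airy function $\Ai$, and set
\[
\kappa_0:=2\pi,\qquad\kappa_1:=4(\alpha/3)^{3/2}=2.752\ldots.
\]

\begin{theo}[A square-root law]\label{theo:cost}
Fix a pure state $\theta$ with $V>0$. Then, for $j=0,1$,
\begin{align}
C_j(\theta;M,0)&=(\kappa_j+o(1))\sqrt{MV},&&M\to\infty,\label{eq:exact}\\
\sup_MC_j(\theta;M,\delta)&=(\kappa_j+o(1))\,\Delta/\sqrt\delta,&&\delta\to0.\label{eq:approx}
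\end{align}
\end{theo}

By Fact~\ref{f:seed}, the seed of our construction adds only $O(\log M)$ bits. So Eq.~\eqref{eq:exact} with $j=0$ also gives the least logarithmic dimension of each party's whole share. The next bounds involve no limit, and the second allows errors in both conditions of Definition~\ref{defn:family}.

\begin{prop}[One-shot converses]\label{prop:oneshot}
Let $\theta$ be a pure state with $V>0$.
\begin{enumerate}[(i)]
\item It holds that $C_0(\theta;M,0)\geq2\sqrt{MV}-3$.
\item Suppose only that $\langle\theta|\omega^{m,m}|\theta\rangle\geq1-\eta$ for all $m$, and that $\frac12\|\omega^{m,\bar m}-\theta_{\R}\otimes\theta_{\A}\|_1\leq\eta$ for all $m\neq\bar m$. Then
\[
E_{\mathrm F}(\Psi)\geq\frac{V}{33\,\Delta\sqrt{1/M+\eta}}-2\Delta-2.
\]
\end{enumerate}
\end{prop}

An $(M,\delta)$-family satisfies the hypothesis of (ii) with $\eta=\delta$. By Theorem~\ref{theo:cost}, the order $(1/M+\eta)^{-1/2}$ is therefore optimal for fixed $\theta$. Part (i) is proved in Section~\ref{sec:converse}, and part (ii) in Appendix~\ref{app:robust}.

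In channel coding, the state grows together with $M$. This regime is covered by the following consequence.

\begin{prop}[Tensor powers]\label{prop:iid}
Fix a pure state $\theta$ with $V>0$, a rate $R>0$, and $\delta>0$. Then
\[
\lim_{n\to\infty}\frac1n\log C_0\left(\theta^{\otimes n};\lceil\e^{nR}\rceil,0\right)=\frac R2,\qquad\sup_MC_0(\theta^{\otimes n};M,\delta)=O(n^{3/2}).
\]
\end{prop}

\begin{proof}
The $n$-th tensor power of an $(M,\delta')$-family for $\theta$ is an $(M,(1+\delta')^n-1)$-family for $\theta^{\otimes n}$. Use Eq.~\eqref{eq:exact} for $\delta'=0$, and Eq.~\eqref{eq:approx} for $\delta'=\frac1n\log(1+\delta)$. The lower bound is Proposition~\ref{prop:oneshot}(i), since $\theta^{\otimes n}$ has entanglement variance $nV$.
\end{proof}

\subsection{Converse}\label{sec:converse}

Fix an $(M,\delta)$-family and a decomposition of $\Psi$ into pure states $\Psi_\lambda$. Draw $\lambda$ according to its weight. Then draw a Schmidt coefficient $\sigma_z$ of $\Psi_\lambda$ with probability $\sigma_z$, and let $H:=-\log\sigma_z\geq0$ be its surprisal. Thus $\E H$ is the average entanglement entropy. If all Schmidt ranks are at most $\e^\ell$, then
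\begin{align}\label{eq:tail}
\Pr\{H>\ell+t\}\leq\e^{-t},\qquad t\geq0.
\end{align}

\begin{lemm}[A Fisher-type inequality]\label{lemm:fisher}
Let $f$ be a real function with $\sum_ip_if(i)=0$ and $\sum_ip_if(i)h(i)=1$. Suppose that $s>0$ and
\begin{align}\label{eq:s}
\frac1{M^2}\sum_{m,\bar m}\Tr\left[(f\otimes f)\,\omega^{m,\bar m}\right]\leq s^2.
\end{align}
Then, for every $L>0$ and every real $G\in C^2[0,\infty)$ with bounded $G''$,
\begin{align}\label{eq:fisher}
L^2s^2\geq\E\left[2G'(H/L)-G(H/L)^2\right]-c\,\|G''\|_\infty/L,
\end{align}
where $c$ depends only on $p$ and $f$.
\end{lemm}

\begin{proof}
Since $\theta$ is pure, each component satisfies $(\mathcal D^m\otimes\mathcal E^m)(\Psi_\lambda)=\theta$. Fix $\lambda$, and let $W_m$ and $U_m$ be Stinespring isometries of $\mathcal D^m$ and $\mathcal E^m$. Then
\begin{align}\label{eq:split}
(W_m\otimes U_m)|\Psi_\lambda\rangle=|\theta\rangle\otimes|\phi_m\rangle
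\end{align}
for a pure state $\phi_m$ of the two environments. Put $F_m:=U_m^\dagger f_{\A}U_m$ and $F'_m:=W_m^\dagger f_{\R}W_m$, and let $\bar F$ and $\bar F'$ be their averages over $m$.

From $f_{\A}|\theta\rangle=f_{\R}|\theta\rangle$, we get $F_m|\Psi_\lambda\rangle=F'_m|\Psi_\lambda\rangle$. Hence, the left-hand side of Eq.~\eqref{eq:s} is the average over $\lambda$ of
\[
\langle\Psi_\lambda|\bar F'\otimes\bar F|\Psi_\lambda\rangle=\|\bar F\Psi_\lambda\|^2.
\]
Let $\sigma$ be Alice's marginal of $\Psi_\lambda$. Let $\hat G:=G(-\frac1L\log\sigma)$ on its support, and zero elsewhere. Expanding $\|(L\bar F-\hat G)\Psi_\lambda\|^2\geq0$ gives
\begin{align}\label{eq:square}
L^2\|\bar F\Psi_\lambda\|^2\geq2L\Tr[\bar F\hat G\sigma]-\E\left[G(H/L)^2\mid\lambda\right].
\end{align}

By Eq.~\eqref{eq:split}, $U_m\sigma U_m^\dagger$ is the tensor product of $\theta_{\A}$ and a marginal of $\phi_m$. Let $I\sim p$, let $X:=-\log p_I$, and let $Y$ be an independent surprisal of $\phi_m$. Then $X+Y$ has the law of $H$ given $\lambda$, and
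\begin{align*}
L\Tr[F_m\hat G\sigma]&=L\,\E\left[f(I)\,G\left(\tfrac{X+Y}L\right)\right]\\
&\overset{\text{(a)}}=\E\,G'(Y/L)+O(\|G''\|_\infty/L)\\
&\overset{\text{(b)}}=\E\left[G'(H/L)\mid\lambda\right]+O(\|G''\|_\infty/L).
\end{align*}
Here, (a) is Taylor's formula at $Y/L$ together with $\E f(I)=0$ and $\E[f(I)X]=1$, and (b) is the mean value theorem. The implied constants depend only on $\max_i|f(i)|$ and $\max_i\log(1/p_i)$. Insert this into Eq.~\eqref{eq:square} and average over $\lambda$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{theo:cost}]
We first show that, for fixed $f$ and $s\to0$, Eq.~\eqref{eq:s} forces the two costs to be at least $(\kappa_j-o(1))/s$.

\emph{Schmidt number.} Let $0<\zeta'<\zeta<\pi$. The function $G(y)=2\zeta\tan(\zeta(y-\frac12))$ is smooth on $[0,1+\epsilon]$ for some $\epsilon>0$, and there $2G'-G^2=4\zeta^2$. Extend it to a compactly supported $C^2$ function on $[0,\infty)$, and take $L=2\zeta'/s$. Suppose that all Schmidt ranks are at most $\e^L$. By Eq.~\eqref{eq:tail}, $H/L>1+\epsilon$ has probability at most $\e^{-\epsilon L}$. So Eq.~\eqref{eq:fisher} gives $4\zeta'^2\geq4\zeta^2-O(s)$, which is false for small $s$. The logarithmic Schmidt number therefore exceeds $2\zeta'/s$, and $\zeta'$ can be arbitrarily close to $\pi$.

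\emph{Entanglement of formation.} Let $0<a<\alpha$, so that $\Ai(y-a)>0$ for $y\geq0$. Take $G(y)=-2\Ai'(y-a)/\Ai(y-a)$. The Airy equation gives
\[
2G'-G^2=4(a-y).
\]
The standard expansion $G(y)=2\sqrt{y-a}+O(1/y)$ then gives $G'=O(y^{-1/2})$, so $G''=GG'-2$ is bounded. Eq.~\eqref{eq:fisher} becomes $\E H\geq aL-\frac14L^3s^2-O(1)$. Choosing $L=\sqrt{4a/3}/s$ yields $\E H\geq4(a/3)^{3/2}/s-O(1)$ for every decomposition, and $a$ can be arbitrarily close to $\alpha$.

\emph{Choice of $f$.} For $\delta=0$, take $f=h/V$. The terms $m\neq\bar m$ in Eq.~\eqref{eq:s} vanish, so $s^2=1/(MV)$ is admissible. This gives the lower bound in Eq.~\eqref{eq:exact}.

For $\delta>0$, choose $i$ with $|h(i)|=\Delta$, and take $f=(\mathbf 1_{\{i\}}/p_i-1)/h(i)$. The marginals of $\omega^{m,\bar m}$ are $\theta_{\R}$ and $\theta_{\A}$. Hence, for $m\neq\bar m$,
\[
\Delta^2\Tr\left[(f\otimes f)\,\omega^{m,\bar m}\right]=\langle ii|\omega^{m,\bar m}|ii\rangle/p_i^2-1\leq\delta.
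\]
For $m=\bar m$, the left-hand side is $1/p_i-1$. When $M\geq\delta^{-2}$, we may thus take $s^2=(\delta+\delta^2/p_i)/\Delta^2$. This gives the lower bound in Eq.~\eqref{eq:approx}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:oneshot}(i)]
Let all Schmidt ranks be at most $\e^\ell$. Apply Lemma~\ref{lemm:fisher} with $f=h/V$, $s^2=1/(MV)$, $L=1$, and $G(y)=s^2(y-\ell/2)$. Together with Eq.~\eqref{eq:tail}, this gives
\[
MV\leq\E(H-\ell/2)^2\leq\frac{\ell^2}4+\int_0^\infty(\ell+2t)\e^{-t}\,\mathrm dt\leq\frac{(\ell+3)^2}4.\qedhere
\]
\end{proof}

\subsection{Achievability}\label{sec:achievability}

Alice and Bob will share one copy of $\theta$ together with a \emph{reservoir} whose Schmidt coefficients are widely spread. The joint state has large degenerate Schmidt subspaces. We obtain the $M$ copies by permuting basis vectors within these subspaces.

Put $r:=d-1$. Choose an orthonormal basis $f_1=h/\sqrt V,f_2,\ldots,f_r$ of the real mean-zero functions in $L^2(p)$, and let $v_i:=(f_1(i),\ldots,f_r(i))^{\mathsf T}$. Then
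\begin{align}\label{eq:iso}
\sum_ip_iv_i=0,\qquad\sum_ip_iv_iv_i^{\mathsf T}=\mathbf 1.
\end{align}
Hence, the $r$ differences $v_i-v_1$ span $\mathbb R^r$ and generate a lattice $\Lambda$. Expanding in this basis shows that a joint distribution $P$ with both marginals $p$ satisfies
\begin{align}\label{eq:Q}
P(i,i')=p_ip_{i'}\left(1+v_i^{\mathsf T}Qv_{i'}\right),\qquad Q:=\sum_{i,i'}P(i,i')\,v_iv_{i'}^{\mathsf T}.
\end{align}

A \emph{profile} is a nonnegative $C^1$ function $g$ on $\mathbb R^r$ with $\int g^2=1$ and compact support in $\{y_1\geq0\}$. Its Fisher matrix, length, and mean are
\[
J(g):=4\int\nabla g\,\nabla g^{\mathsf T},\qquad\ell_0(g):=\max_{y\in\operatorname{supp}g}y_1,\qquad\ell_1(g):=\int y_1\,g(y)^2\,\mathrm dy.
\]

\begin{itemize}
\item \textbf{Preparation.} Fix a profile $g$, a scale $K\geq1$, and a positive integer $B$. For each $x\in\Lambda$, the reservoir $\phi$ has the Schmidt coefficient $c\,\e^{-\sqrt Vx_1}$ with multiplicity
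\[
B\left\lceil K^4g(x/K)^2\,\e^{\sqrt Vx_1}\right\rceil,
\]
where $c$ normalizes the state. Let $\nu(x)$ be the total weight assigned to $x$. The parties share $\theta\otimes\phi$ and a seed.

A Schmidt basis vector $z$ of $\theta\otimes\phi$ has a \emph{label} $i$, a lattice point $x$, and a \emph{level} $t:=x+v_i$. Since $p_i$ is proportional to $\e^{-\sqrt Vf_1(i)}$, the Schmidt coefficient of $z$ depends only on its level.

\item \textbf{Extraction.} For each $m$, the seed specifies a permutation $\tau_m$ of the basis that preserves levels. Independently, it specifies independent uniform signs $\xi_m(z)$. Both $\mathcal E^m$ and $\mathcal D^m$ apply the unitary $|z\rangle\mapsto\xi_m(z)|\tau_mz\rangle$ and discard the reservoir.
\end{itemize}

If both parties use the same $m$, the state $\theta\otimes\phi$ is unchanged, so $\omega^{m,m}=\theta$. If $m\neq\bar m$, averaging over the signs removes all off-diagonal terms. Then $\omega^{m,\bar m}$ is diagonal, and its diagonal is the law of $(I_m,I_{\bar m})$. Here $z$ is drawn from the Schmidt distribution, and $I_m\sim p$ is the label of $\tau_mz$. It remains to control the matrix $Q$ of this law.

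Level $t$ has probability $w(t):=\sum_ip_i\nu(t-v_i)$. A fraction $\pi_t(i):=p_i\nu(t-v_i)/w(t)$ of its basis vectors carry the label $i$. Define
\[
b(t):=\sum_i\pi_t(i)\,v_i,\qquad\Gamma:=\sum_{t:\,w(t)>0}w(t)\,b(t)b(t)^{\mathsf T}.
\]
These quantities do not depend on $B$. The following lemma is proved in Appendix~\ref{app:reservoir}.

\begin{lemm}[Large reservoirs]\label{lemm:reservoir}
Fix $g$ and let $K\to\infty$. Then $K^2\Gamma\to J(g)$. Moreover, the logarithmic Schmidt rank ($j=0$) and the entanglement entropy ($j=1$) of $\theta\otimes\phi$ are at most $\log B+K\sqrt V\,(\ell_j(g)+o(1))$, uniformly in $B$.
\end{lemm}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{theo:cost}]
Fix $j\in\{0,1\}$ and a small $\epsilon>0$.

\emph{The profile.} In one dimension, $\ell_j\sqrt J$ is invariant under dilations. For the normalized function $\sin(y/2)$ on $[0,2\pi]$, we have $\ell_0\sqrt J=2\pi$. The normalized function $\Ai(y-\alpha)$ on $[0,\infty)$ solves $g''=(y-\alpha)g$ with $g(0)=0$. Integrating this equation against $g$ and against $yg'$ gives
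\[
\int g'^2=\alpha-\ell_1=2\ell_1-\alpha.
\]
Hence, $\ell_1=2\alpha/3$, $J=4\alpha/3$, and $\ell_1\sqrt J=\kappa_1$. Both functions, extended by zero, lie in $H^1(\mathbb R)$. By truncating, shifting, mollifying, and rescaling, we obtain a one-dimensional profile $g_1$ with $J(g_1)=1$ and $\ell_j(g_1)\leq\kappa_j+\epsilon$.

We multiply $g_1(y_1)$ by normalized bump functions of the other coordinates. The Fisher matrix of such a product is diagonal. Its remaining diagonal entries can be given any positive values by dilating the bumps, and $\ell_j$ is unaffected.

\emph{Proof of Eq.~\eqref{eq:approx}.} Take $B=1$ and $J(g)=\operatorname{diag}(1,\epsilon,\ldots,\epsilon)$. Let the $\tau_m$ be independent and uniform among level-preserving permutations. Given the level $t$, the labels are independent with law $\pi_t$, so $Q=\Gamma$ for every $M$. By Lemma~\ref{lemm:reservoir},
\[
\max_{i,i'}v_i^{\mathsf T}Qv_{i'}\leq\frac{\Delta^2/V+O(\epsilon)+o(1)}{K^2}.
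\]
By Eq.~\eqref{eq:Q}, a scale $K=(1+O(\epsilon))\Delta/\sqrt{V\delta}$ thus gives an $(M,\delta)$-family for all small $\delta$. Its cost is at most $(\kappa_j+O(\epsilon))\Delta/\sqrt\delta$.

\emph{Proof of Eq.~\eqref{eq:exact}.} The common level correlates the labels positively. We cancel this correlation by sampling without replacement. Take $B=M$ and $K=\sqrt M$, so that the size $n_t$ of each level is a multiple of $M$. Arrange the basis vectors of each level on a circle, with equal labels consecutive. Let $\tau_m$ rotate level $t$ by $\varsigma(m)n_t/M$ places, where $\varsigma$ is a uniformly random permutation of $\{1,\ldots,M\}$.

The points $\tau_1z,\ldots,\tau_Mz$ are equally spaced. So the number of them with label $i$ is within $1$ of $M\pi_t(i)$, and
\[
S:=\sum_mv_{I_m}=Mb(t)+O(1).
\]
Since $\E|b|\leq\sqrt{\Tr\Gamma}=O(M^{-1/2})$, we get $\E[SS^{\mathsf T}]/M=M\Gamma+o(1)\to J(g)$. The labels are exchangeable, so all pairs have the same symmetric matrix $Q$. Eq.~\eqref{eq:iso} then gives $\E[SS^{\mathsf T}]=M\mathbf 1+M(M-1)Q$. Therefore, for every profile $g$,
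\begin{align}\label{eq:limit}
(M-1)\,Q\to J(g)-\mathbf 1.
\end{align}

It remains to make $Q$ vanish exactly. Choose the product profile $g$ with $J(g)=\mathbf 1$. In the space of real symmetric matrices, take a small simplex that contains $\mathbf 1$ in its interior. Write each vertex as $T_k^{\mathsf T}T_k$, where $T_k$ is lower triangular with positive diagonal and is close to $\mathbf 1$. Then $g^{(k)}(y):=\sqrt{\det T_k}\,g(T_ky)$ is a profile. If the simplex is small enough, it satisfies
\[
J(g^{(k)})=T_k^{\mathsf T}T_k,\qquad\ell_j(g^{(k)})=\ell_j(g)/(T_k)_{11}\leq\kappa_j+2\epsilon.
\]
Let $Q_k$ be the matrix produced by $g^{(k)}$. By Eq.~\eqref{eq:limit}, the matrices $(M-1)Q_k$ converge to the vertices of a simplex with $0$ in its interior. Hence, for all large $M$, some convex combination of the $Q_k$ is zero.

Let the seed select $k$ with these weights, and let the parties share the corresponding reservoir. By Eq.~\eqref{eq:Q}, $\omega^{m,\bar m}=\theta_{\R}\otimes\theta_{\A}$ for all $m\neq\bar m$. By Lemma~\ref{lemm:reservoir}, the cost is at most $(\kappa_j+2\epsilon+o(1))\sqrt{MV}$. Letting $\epsilon\to0$ completes the proof.
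\end{proof}

\subsection{Comparison to Existing Results}

Since Ref.~\cite{Che23}, R\'enyi-type coding bounds and their prefactors have been improved \cite{CL25,Gou26}. The error of discriminating a fixed list of states has also been bounded by pairwise errors \cite{CL26,LL26}. These works concern bounds other than Eq.~\eqref{eq:gamma}, and we know of no earlier lower bound on $\gamma_M$ above the classical value $(M-1)/2$. The ingredients of Section~\ref{sec:cq} are classical objects, namely simplex frames and Denniston's arcs. The passage from a linear code on a pure-state channel to the fibers of a linear map is an instance of the duality studied by Renes \cite{Ren18}.

The closest work to Theorem~\ref{theo:cost} is that of Anshu and Jain \cite{AJ22}. They flatten $\theta$ approximately with an embezzling state \cite{vDH03} and then apply pairwise independent unitaries. Their code uses $\frac1\delta\log\frac{|\A|}{\gamma\delta}$ entangled qubits and adds terms $4\gamma^{1/4}+20\sqrt\delta$ to the error probability. Our families reproduce $\theta$ exactly, and their loss is multiplicative or absent. They therefore retain exponentially small error bounds with polynomially many ebits, by Proposition~\ref{prop:iid} and Fact~\ref{f:code}. On the other hand, their estimate is uniform in $\theta$, whereas the $o(1)$ terms in Theorem~\ref{theo:cost} are not. Capacity alone is achieved with $O(n)$ ebits \cite{BSST02,AJW19}, by codes that are not exact pairwise independent families for $\theta^{\otimes n}$.

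Several ideas in the proofs come from elsewhere. Random unitaries on degenerate Schmidt subspaces appear in \cite{BSST02,DTW16}, and the flat case is closely related to complementary subalgebras \cite{Pet07}. Our reservoir is a relative of embezzling states and of \AA berg's coherence reservoir \cite{Abe14}. The obstruction is a form of entanglement spread \cite{HW03,HL04}, and the variance of the surprisal was used to bound dimensions in \cite{RW15,BNW22}. The sine and Airy profiles are known extremizers in estimation theory \cite{Bic81,BHZW12}. To our knowledge, the reduction of pairwise independence to these variational problems and the exact construction are new.

\section{Conclusions}\label{sec:conclusions}

We have identified two limits on what pairwise independence achieves for quantum channels. For codebooks, it yields Eq.~\eqref{eq:cheng} with a coefficient that cannot be improved by even one message. For entanglement assistance with a fixed pure state of nonflat spectrum, it reduces $M$ copies to $\Theta(\sqrt M)$ ebits and no further. Both limits differ from the classical ones, where the coefficient is halved and the seed is logarithmic.

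The following problems are not settled here.
\begin{itemize}
\item Is $\gamma_M=(M-1)^2/M$ for every $M$?
\item Do mutually independent codebooks satisfy Eq.~\eqref{eq:gamma} with $\gamma=(M-1)/2$ on every c-q channel? If so, does a fixed order of independence suffice?
\item For $\theta^{\otimes n}$ and $M=\lceil\e^{nR}\rceil$, our bounds on the exact cost have orders $\sqrt{nM}$ and $n\sqrt M$. Is the cost asymptotic to $2\pi\sqrt{nMV}$?
\end{itemize}

\appendix

\section{Large Reservoirs}\label{app:reservoir}

\begin{proof}[Proof of Lemma~\ref{lemm:reservoir}]
Define $u(x)\geq0$ by
\[
u(x)^2:=K^{-4}\e^{-\sqrt Vx_1}\left\lceil K^4g(x/K)^2\e^{\sqrt Vx_1}\right\rceil,
\]
and let $Z:=\sum_{x\in\Lambda}u(x)^2$. Then $\nu=u^2/Z$ and $c^{-1}=BK^4Z$. The function $u$ vanishes where $g(x/K)$ does. Elsewhere $x_1\geq0$, so
\begin{align}\label{eq:round}
0\leq u(x)-g(x/K)\leq K^{-2}.
\end{align}
Riemann sums give $Z=(1+o(1))K^r/\det\Lambda$ and $\sum_x\nu(x)x_1=K(\ell_1(g)+o(1))$.

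The reservoir has Schmidt rank $BK^4\sum_xu(x)^2\e^{\sqrt Vx_1}\leq BK^4Z\,\e^{K\sqrt V\ell_0(g)}$. Its entropy is $\log(BK^4Z)+\sqrt V\sum_x\nu(x)x_1$. Adding at most $\log d$ for $\theta$ proves the two cost estimates.

For $t\in\Lambda+v_1$, write $u_i:=u(t-v_i)$ and $\bar u:=(\sum_ip_iu_i^2)^{1/2}=\sqrt{Zw(t)}$. Since $\sum_ip_iv_i=0$,
\[
\beta(t):=K\bar u\,b(t)=\sum_ip_iv_i\,K(u_i-\bar u)\left(1+\frac{u_i}{\bar u}\right).
\]
Set $\beta(t):=0$ if $\bar u=0$. Then $K^2\Gamma=Z^{-1}\sum_t\beta(t)\beta(t)^{\mathsf T}$.

We claim that $\beta(t)+2\nabla g(t/K)\to0$ uniformly in $t$. Both terms vanish when $t/K$ lies outside a fixed compact set, so it suffices to consider sequences with $t/K\to y$. By Eq.~\eqref{eq:round} and the continuity of $\nabla g$,
\[
u_i=g(t/K)-v_i^{\mathsf T}\nabla g(y)/K+o(1/K).
\]
If $g(y)>0$, then $\bar u=g(t/K)+o(1/K)$ and $u_i/\bar u\to1$. So $\beta(t)\to-2\nabla g(y)$ by Eq.~\eqref{eq:iso}. If $g(y)=0$, then $\nabla g(y)=0$ because $g\geq0$. In this case $u_i-\bar u=o(1/K)$, since $\bar u$ lies between the smallest and the largest $u_i$. As $u_i\leq\bar u/\sqrt{p_i}$, we get $\beta(t)\to0$. This proves the claim, and a Riemann sum gives $K^2\Gamma\to J(g)$.
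\end{proof}

\section{A Robust Converse}\label{app:robust}

\begin{proof}[Proof of Proposition~\ref{prop:oneshot}(ii)]
Take a decomposition of $\Psi$ that attains $E:=E_{\mathrm F}(\Psi)$. Define $W_m,U_m,F_m,F'_m$ as in the proof of Lemma~\ref{lemm:fisher}, with $h$ in place of $f$. By the fidelity assumption,
\[
(W_m\otimes U_m)|\Psi_\lambda\rangle=|\theta\rangle|\phi_{\lambda,m}\rangle+|\xi_{\lambda,m}\rangle,\qquad\E_\lambda\|\xi_{\lambda,m}\|^2\leq2\eta,
\]
for suitable unit vectors $\phi_{\lambda,m}$. Since $(h_{\A}-h_{\R})|\theta\rangle=0$, we have $\|(F_m-F'_m)\Psi_\lambda\|\leq2\Delta\|\xi_{\lambda,m}\|$. The trace-distance assumption gives $\Tr[(\bar F'\otimes\bar F)\Psi]\leq\Delta^2(1/M+2\eta)$. Hence,
\begin{align}\label{eq:small}
\E_\lambda\|\bar F\Psi_\lambda\|^2\leq\E_\lambda\|(\bar F-\bar F')\Psi_\lambda\|^2+2\Tr[(\bar F'\otimes\bar F)\Psi]\leq\Delta^2(2/M+12\eta).
\end{align}

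Let $0<t\leq\frac12$. Define a map on bipartite unit vectors through their Schmidt decompositions:
\[
\Phi:\ \sum_z\sqrt{\sigma_z}\,|e_z\rangle|e'_z\rangle\mapsto\sum_z\sigma_z^{1/2+t}\,|e_z\rangle|e'_z\rangle.
\]
It commutes with local isometries, respects tensor products, and does not increase norms. It is also $2$-Lipschitz. To see this, view a vector as a matrix $X$, and apply $\varphi(y)=y|y|^{2t}$ to $\left(\begin{smallmatrix}0&X\\X^\dagger&0\end{smallmatrix}\right)$. The function $\varphi$ is $2$-Lipschitz on $[-1,1]$, and Hermitian matrices satisfy
\[
\|\varphi(A)-\varphi(B)\|_2^2=\sum_{a,b}|\varphi(a)-\varphi(b)|^2\,|\langle a|b\rangle|^2,
\]
where the sum runs over eigenbases of $A$ and $B$.

Put $\mu:=\sum_ip_i^{1+t}h(i)/\sum_ip_i^{1+t}$, so that $|\mu|\leq\Delta$. Then $\langle\theta\otimes\phi|(h_{\A}-\mu)|\Phi(\theta\otimes\phi)\rangle=0$ for every $\phi$. It follows that
\[
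\left|\langle\Psi_\lambda|(F_m-\mu)|\Phi(\Psi_\lambda)\rangle\right|\leq2\Delta\cdot3\|\xi_{\lambda,m}\|.
\]
By Jensen's inequality, $\E_\lambda\langle\Psi_\lambda|\Phi(\Psi_\lambda)\rangle=\E\,\e^{-tH}\geq\e^{-tE}$. Averaging over $m$ and $\lambda$ and using Eq.~\eqref{eq:small}, we obtain
\[
|\mu|\,\e^{-tE}\leq\Delta\sqrt{2/M+12\eta}+6\Delta\sqrt{2\eta}\leq12\Delta\sqrt{1/M+\eta}.
\]

Finally, $\mu$ vanishes at $t=0$, and $-\mathrm d\mu/\mathrm dt$ is the variance of $h$ under the distribution proportional to $p_i^{1+t}$. That distribution is at least $\e^{-2t\Delta}p$, so $|\mu|\geq tV\e^{-2t\Delta}$. Choosing $t=1/(E+2\Delta+2)$ gives
\[
\frac V{E+2\Delta+2}\leq12\,\e\,\Delta\sqrt{1/M+\eta}.
\]
Since $12\e<33$, the proof is complete.
\end{proof}

\end{document}
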